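# Stable Staircase Completion and Pattern-Independent Semidefinite Relaxations: a Stretched-Exponential Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** A matrix of rank $r$ that is sampled on a staircase with corners of rank $r$ can be recovered by Schur complements. We show that no small semidefinite relaxation of the rank constraint can do this stably, unless it is built for the sampling pattern. Let $r$ be large with $r\le n^{1/10}$. Take any relaxation of size at most $n^{r^c}$ that is independent of the pattern and is valid for the integer $n\times n$ matrices of rank at most $r$ with entries in $[-r,r]$. Here $c>0$ is an absolute constant. Then there are a $0/1$ matrix and a staircase with identity corners for which some point of the relaxation has squared misfit at most $\exp(-r^c)$ and relative error at least $0.99$. No penalty that is monotone in the singular values excludes this point. For $r=\lfloor n^{1/10}\rfloor$, stable recovery therefore needs size $\exp(n^{\Omega(1)})$. In contrast, size $O(n^2r)$ suffices on these instances when the pattern is known. The proof encodes integer flows on a graph as rank deficiencies.

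**Keywords:** low rank matrix completion, Schur complement, semidefinite relaxation, sums of squares, extension complexity

**AMS subject classifications:** 15A83, 90C22, 68Q17

## 1 Introduction

In low rank matrix completion we see some entries of a matrix $Z$ of rank $r$ and wish to find the others. One approach is linear algebra on fully sampled submatrices, or *bicliques*. Wang [22] showed that when the bicliques form a staircase, the completion is unique exactly when every corner has rank $r$. It is then given by Schur complements.

The more common approach replaces the rank constraint, once and for all, by a convex set. Examples are nuclear norm minimization [3], perspective and lifted relaxations [1, 4], and the moment hierarchy [5, 6].

We ask whether some convex relaxation of this kind is strong enough to do what the Schur complement does. We prove that a semidefinite relaxation that does so stably must be very large.

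### 1.1 Model on staircases and relaxations

A *staircase* $\hat E\subseteq[n]\times[n]$ is built from *corners* $I_1\times J_1,\dots,I_l\times J_l$. Consecutive corners share alternately their row set and their column set. Apart from this, the row sets are disjoint, and so are the column sets. All corners are sampled. Each remaining row is sampled on one of the sets $J_a$, and each remaining column on one of the sets $I_a$. If $Z$ and all its corners have rank $r$, then $Z$ is the only completion of rank at most $r$ [22, Theorem 2.8].

Let $\mathcal M_{n,r}$ be the set of integer $n\times n$ matrices of rank at most $r$ with entries in $[-r,r]$. A *penalty* $\varphi$ is a real function of the singular values that is nondecreasing in each of them. Examples are the nuclear norm, the Schatten quasi-norms and the zero function.

A *semidefinite relaxation of size $N$* is the intersection $\mathcal K$ of the cone of positive semidefinite $N\times N$ matrices with an affine space, together with affine functions $\widehat M_{ij},\widehat R_{ij},\widehat\varphi$. We require that for each $M\in\mathcal M_{n,r}$ some point $X_M\in\mathcal K$ satisfies
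$$
\widehat M_{ij}(X_M)=M_{ij},\qquad \widehat R_{ij}(X_M)=M_{ij}^2,\qquad \widehat\varphi(X_M)=\varphi(M).
$$
The relaxation need not be symmetric or computable. Any relaxation of a larger set of matrices, such as all matrices of rank at most $r$, also qualifies.

The sampled data enter through the relaxed least squares misfit
$$
\operatorname{mis}(X)=\sum_{(i,j)\in\hat E}\big(\widehat R_{ij}(X)-2Z_{ij}\widehat M_{ij}(X)+Z_{ij}^2\big).
$$
For a tolerance $\delta$ one solves
$$
\min\{\widehat\varphi(X):\ X\in\mathcal K,\ \operatorname{mis}(X)\le\delta\}\tag{1.1}
$$
and returns $\widehat M(X)$. This model includes the moment relaxations of the least squares problem, with any auxiliary variables and any valid inequalities. The relaxation is *pattern-independent* if it is chosen before $\hat E$.

### 1.2 Stable recovery and related work

Our main result is Theorem 5.2. Suppose that $r_0\le r\le n^{1/10}$ and that a pattern-independent relaxation has size at most $n^{r^c}$. Then on some staircase, (1.1) with $\delta=\exp(-r^c)$ has a feasible point that is far from $Z$ and has no larger penalty. The matrix $Z$ is incoherent, its nonzero singular values are equal, and all its corners are identity matrices. The theorem concerns this positive tolerance and makes no claim about $\delta=0$.

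Proposition 2.1 shows that size $O(n^2r)$ is enough for these instances once the bicliques are known. Huang and Wolkowicz [14] used bicliques to speed up a relaxation. Our results show that, for stable recovery in polynomial size, some use of the pattern is necessary.

Cosse and Demanet [6] proved that the second level of the moment hierarchy stably completes rank one matrices without zero entries on every connected pattern. Cosse [5] treats families of patterns at fixed higher rank.

The obstruction at large rank is the *rank principle*: the equation $UV^T=I_K$ has no solution with fewer than $K$ columns. Galesi, Grochow, Pitassi and She [8] proved a degree lower bound for it in polynomial calculus. Garlík, Gryaznov, Ren and Tzameret [9] proved lower bounds for its propositional encodings. Closest to our work, Kunisky and Yu [16] showed that over the reals its sum-of-squares degree is $2r+2$ when there are $r$ columns, also under sufficiently large norm bounds.

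These results concern particular proof systems. To reach all semidefinite programs we need an instance in which each row of $U$ and $V$ takes only polynomially many values, and which resists arbitrary functions of $K^{\Omega(1)}$ rows. Constructing it, in Section 3, is the main new step.

The passage from sums of squares to general semidefinite programs is due to Lee, Raghavendra and Steurer [17]. Their bound depends too strongly on the size of the separating functional to be used here. Exponential bounds were recently obtained for matchings [19] and for constraint satisfaction [15], and Kothari and Lin [15] improve this dependence after adding noise. Section 4 proves the form we need, with a large alphabet and without noise. It takes from [20] the idea of writing a smoothed positive semidefinite function as a smooth square plus a small positive semidefinite remainder.

Our flow problem is an integer analogue of the Tseitin formulas, which are hard for sums of squares [13]. Adding disjoint paths to create violated vertices follows [10, 11]. The use of Markov's polynomial inequality follows [18], and routing through a random intermediate vertex is Valiant's device [21].

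## 2 Stable completion when the bicliques are known

We begin with the positive result. It applies the perspective relaxation of [1] to each Schur complement step separately.

**Proposition 2.1.** *For each staircase with $l$ corners of size $r\times r$ there is a relaxation of size $O(n^2r)$, with $\varphi=0$, that has the following property. Let $Z\in\mathcal M_{n,r}$ have invertible corners whose inverses have norm at most $\kappa$, where $\kappa\ge1$. Then for all $X\in\mathcal K$ and all $i,j$,*
$$
|\widehat M_{ij}(X)-Z_{ij}|\le 2(l+1)\kappa^3r^5\sqrt{\operatorname{mis}(X)} .
$$

*Proof.* For each row $i$ introduce a vector $m_i\in\mathbb R^n$ and a matrix $Y_i\succeq m_im_i^T$. Put $\widehat M_{ij}=m_i[j]$ and $\widehat R_{ij}=Y_i[j,j]$.

Consider the sets $C=J_a\cup\{j\}$, where the column $j\notin J_a$ is sampled on $I_a$. There are at most $4n$ of them. For each, introduce a symmetric matrix $\Pi_C\preceq I$ of trace $r$, and require for all $i$ that
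$$
\begin{bmatrix}\operatorname{tr}Y_i[C,C]&m_i[C]^T\\ m_i[C]&\Pi_C\end{bmatrix}\succeq0,
\qquad Y_i[C,C]\preceq (r+1)r^2\,\Pi_C. \tag{2.1}
$$
To lift a matrix $M\in\mathcal M_{n,r}$, let $m_i$ be its $i$th row and $Y_i=m_im_i^T$. Let $\Pi_C$ be an orthogonal projector of rank $r$ that fixes every $m_i[C]$. Then (2.1) holds.

Now take any feasible point and put $\epsilon^2=\operatorname{mis}(X)$. Every term of the misfit is nonnegative. Let $t_a(j)$ be the vector of coefficients of column $j$ of $Z$ in the columns $J_a$. Then $\|t_a(j)\|_2\le\kappa r^{3/2}$ and $\|t_a(j)\|_1\le\kappa r^2$.

For $C$ as above, the matrix $Z'=Z[I_a,C]$ has $r$ singular values that are at least $1/\kappa$. Its kernel is spanned by $\zeta=(-t_a(j),1)$. Test the first inequality of (2.1) on the vector $(1,-Z[i,C])$ and sum over $i\in I_a$. Since $I-\Pi_C\succeq0$ has trace one, we get
$$
\epsilon^2\ge\operatorname{tr}\big(Z'(I-\Pi_C)Z'^T\big)\ge\kappa^{-2}\,\frac{\zeta^T\Pi_C\zeta}{\|\zeta\|^2}.
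$$

Fix a row $i$. The pair $(m_i,Y_i)$ consists of the first and second moments of some random vector $\xi$. By the second inequality of (2.1),
$$
\|\xi_j-\xi[J_a]^Tt_a(j)\|_{L^2}\le2\kappa^2r^3\epsilon\tag{2.2}
$$
whenever column $j$ is sampled on $I_a$.

If $a'=a\pm1$, all columns of $J_a$ are sampled on $I_{a'}$. Combining (2.2) over these columns gives, for every $j$,
$$
\|\xi[J_a]^Tt_a(j)-\xi[J_{a'}]^Tt_{a'}(j)\|_{L^2}\le2\kappa^3r^5\epsilon .
$$
Finally, if row $i$ is sampled on $J_a$, then $\|\xi[J_a]^Tt_a(j)-Z_{ij}\|_{L^2}\le\kappa r^2\epsilon$. Adding these bounds along the staircase bounds $\|\xi_j-Z_{ij}\|_{L^2}$, and hence $|m_i[j]-Z_{ij}|$, as claimed. ∎

## 3 Rank deficiency from flows on a graph

On a finite product set, let $\mathcal J_d$ be the span of the functions that depend on at most $d$ coordinates. Expectations on such sets are uniform unless stated otherwise, and $\mathbb E_A$ averages over the coordinates in $A$. We recall a standard decomposition.

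**Lemma 3.1** ([7]). *A function $F$ of independent variables, with values in a Euclidean space, is the orthogonal sum of the functions*
$$
F^{=T}=\sum_{T'\subseteq T}(-1)^{|T\setminus T'|}\,\mathbb E[F\mid x_{T'}].
$$
*Moreover, $\mathbb E_AF=\sum_{T\cap A=\emptyset}F^{=T}$.*

### 3.1 One flow and its defects

Let $k=2^\nu$. The de Bruijn graph has vertex set $\mathcal V=\{0,1\}^\nu$ and arc set $\mathcal E=\{0,1\}^{\nu+1}$. Each arc runs from its prefix to its suffix, so each vertex meets at most four arcs. Let $\partial$ be the incidence matrix, with $+1$ at the head and $-1$ at the tail, and with zero columns for loops.

A *flow* is a vector in $\mathbb Z^{\mathcal E}$, and a *circulation* is a flow in the kernel of $\partial$. For vertices $a,b$, let $[a,b]$ be the sum of the $\nu$ arcs that occur as consecutive subwords of $ab$. Then $\partial[a,b]=\mathbf e_b-\mathbf e_a$. If $(a,b)$ is uniform in $\mathcal V^2$, each of these $\nu$ arcs is uniform in $\mathcal E$.

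Fix a vertex $o$ and put
$$
w(x)=\mathbf e_o+\partial x .
$$
A vertex $a$ with $w_a(x)\ne0$ is a *defect* of $x$. Let $\operatorname{def}(x)$ be the number of defects. The entries of $w(x)$ sum to one, so $\operatorname{def}(x)\ge1$. We show that sums of squares of low degree cannot prove this, even approximately. Put
$$
\mathcal X=\{-2k^2,\dots,2k^2\}^{\mathcal E},\qquad d_0=\lfloor k^{1/20}\rfloor .
$$

**Theorem 3.2.** *For large $k$, the function $\operatorname{def}-\frac34$ is not a sum of squares of functions in $\mathcal J_{d_0}(\mathcal X)$.*

*Proof.* Suppose that, along a sequence $k\to\infty$,
$$
\|g(x)\|^2=\operatorname{def}(x)-\tfrac34\qquad(x\in\mathcal X),\tag{3.1}
$$
where $g$ is vector-valued with coordinates in $\mathcal J_{d_0}$.

*Step 1: a short random flow does not change $g$ on average.* Call $\gamma$ a *short random flow* if it is a fixed integer combination of a fixed number of flows $[a,b]$, where each pair $(a,b)$ is uniform in $\mathcal V^2$. Different pairs may be dependent. We claim that
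$$
\|\mathbb E_\gamma\, g(x+\gamma)-g(x)\|=o(1)\tag{3.2}
$$
uniformly over all $x$ with $\|x\|_\infty\le\frac32k^2$ and a bounded number of defects.

Take $m=\lfloor k^{1/4}\rfloor$ independent copies $\gamma_1,\dots,\gamma_m$ of $\gamma$. Their supports are pairwise disjoint with probability $1-O(m^2\nu^2/k)=1-o(1)$. In that event consider
$$
\psi(p)=\mathbb E_\zeta\; g\Big(x+\sum_i\zeta_i\gamma_i\Big),
$$
where the $\zeta_i$ are independent Bernoulli variables with mean $p$.

Each arc value depends on at most one $\zeta_i$, so $\psi$ is a polynomial of degree at most $d_0$. By (3.1), $\|\psi\|=O(\sqrt m)$ on $[0,1]$. Markov's inequality for polynomials, applied in each direction, gives
$$
\Big\|\sum_i\big(g(x+\gamma_i)-g(x)\big)\Big\|=\|\psi'(0)\|=O(d_0^2\sqrt m)=o(m).
$$
When the supports are not disjoint, the left side is still $O(m)$. Dividing by $m$ and taking expectations proves (3.2).

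*Step 2: defects of total weight zero can be averaged away.* Fix a spanning tree. Let $x^0$ be the circulation whose values on the $k+1$ other arcs are independent and uniform in $\{-k,\dots,k\}$. Then $\|x^0\|_\infty\le k(k+1)$. Adding a fixed circulation of $\ell_1$ norm $O(\nu)$ changes the law of $x^0$ by $O(\nu/k)$ in total variation.

Let $h,a_1,b_1,a_2,b_2,\dots$ be uniform vertices, independent of each other and of $x^0$. Put $\xi_i=(a_i,b_i)$. For a fixed list $\omega$ of nonzero integers with sum one, define
$$
x_\omega=x^0+[o,h]+\sum_i\omega_i\big([h,a_i]+[a_i,b_i]\big),\qquad G_\omega=g(x_\omega).
$$
Then $w(x_\omega)=\sum_i\omega_i\mathbf e_{b_i}$. The $b_i$ are distinct with probability $1-o(1)$. So if $\omega$ has $t$ entries,
$$
\|G_\omega\|_{L^2}^2=t-\tfrac34+o(1).\tag{3.3}
$$

Suppose that $\sum_{i\in A}\omega_i=0$, and let $\omega\setminus A$ be the list with these entries deleted. We claim that
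$$
\|\mathbb E_{\xi_A}G_\omega-G_{\omega\setminus A}\|_{L^2}=o(1).\tag{3.4}
$$
Let $h'$ be a new uniform vertex and put $\sigma=\sum_{i\in A}\omega_i([h',a_i]-[h,a_i])$. This is a circulation. We have
$$
x_\omega+\sigma=x_{\omega\setminus A}+\sum_{i\in A}\omega_i\big([h',a_i]+[a_i,b_i]\big).
$$
The last sum is a short random flow independent of $x_{\omega\setminus A}$. By (3.2),
$$
\mathbb E_{h',\xi_A}\,g(x_\omega+\sigma)=G_{\omega\setminus A}+o(1).
$$
To obtain (3.4), it therefore suffices to prove $\mathbb E\|g(x_\omega+\sigma)-g(x_\omega)\|^2=o(1)$.

Put $x^*=x^0+\sum_i\omega_i[o,b_i]$. The difference $x_\omega-x^*$ is a circulation of $\ell_1$ norm $O(\nu)$ that does not depend on $x^0$. Hence the laws of $(x_\omega,\sigma)$ and $(x^*,\sigma)$ differ by $o(1)$ in total variation. As $g$ is bounded on the flows involved, we may replace $x_\omega$ by $x^*$.

Now $\sigma$ is a short random flow independent of $x^*$, and adding it preserves the defects. By (3.1) and (3.2),
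$$
\mathbb E_\sigma\|g(x^*+\sigma)-g(x^*)\|^2=2\big\langle g(x^*),\,g(x^*)-\mathbb E_\sigma g(x^*+\sigma)\big\rangle=o(1).
$$
This proves (3.4).

*Step 3: the contradiction.* Apply Lemma 3.1 in the variables $\xi_i$, treating the dependence on $(x^0,h)$ as part of the value. By (3.4), deleting a set $A$ of total weight zero changes each component $G_\omega^{=T}$ with $T\cap A=\emptyset$ by $o(1)$ in norm.

For $T\subseteq\{1,2,3\}$ put $\alpha_T=\|G_{(1,1,-1)}^{=T}\|_{L^2}^2$. By (3.3), $\sum_T\alpha_T=\frac94+o(1)$. Deleting $\{2,3\}$ or $\{1,3\}$ leaves the list $(1)$, so
$$
\alpha_\emptyset+\alpha_{\{1\}}=\tfrac14+o(1),\qquad \alpha_{\{2\}}\le\tfrac14+o(1).
$$

Next let $|T|\ge2$. Consider the list with $t+1$ entries $1$ and $t$ entries $-1$. At least $t^2/2$ sets of its positions carry the same weights as $T$. Each lies in a triple with weights $(1,1,-1)$, and the complement of that triple has total weight zero. So each of these sets contributes $\alpha_T+o(1)$ to (3.3), which gives
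$$
\tfrac12t^2\alpha_T\le2t+1+o(1).
$$
This holds for every fixed $t$, so $\alpha_T=o(1)$. We conclude that $\alpha_{\{3\}}\ge\frac74-o(1)$.

Finally take $\omega=(1,1,-1,2,-1,-1)$. Deleting $\{4,5,6\}$ leaves $(1,1,-1)$. Deleting $\{1,2,5,6\}$ leaves $(-1,2)$. Position $3$ survives both deletions, so
$$
\alpha_{\{3\}}\le\|G_{(-1,2)}\|_{L^2}^2+o(1)=\tfrac54+o(1).
$$
This is a contradiction. ∎

**Corollary 3.3.** *For large $k$ there is a linear functional $\Lambda$ on the functions on $\mathcal X$ such that $\Lambda(1)=1$, $\Lambda(g^2)\ge0$ for all $g\in\mathcal J_{d_0}$, and $\Lambda(\operatorname{def})<\frac34$. On the functions of any fixed set of at most $d_0$ arcs, $\Lambda$ is the expectation under a probability law.*

*Proof.* Since $\mathcal X$ is finite, the cone of sums of squares from $\mathcal J_{d_0}$ is closed. Let $\Lambda$ be nonnegative on this cone and negative on $\operatorname{def}-\frac34$.

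An indicator function of at most $d_0$ arcs is its own square, so $\Lambda$ maps it into $[0,\Lambda(1)]$. The function $\operatorname{def}$ is a sum of such indicators. Thus $\Lambda(1)=0$ is impossible, and we may normalize. ∎

### 3.2 More flows and the identity matrix

We now turn flows into vectors. Each flow saves one dimension, and each defect costs one dimension to repair. True flows therefore save nothing, but under $\Lambda$ there is a net saving.

**Theorem 3.4.** *Let $k$ be a large power of two, $K=3k^5$ and $d=\lfloor d_0/16\rfloor$. There are a set $\Sigma$ of at most $k^{22}$ pairs $(u,v)$ of integer vectors and a function $D:\Sigma^K\to\mathbb R$ with the following properties.*

1. *The first members $u$ span a space of dimension less than $K$. Also $|\langle u,v'\rangle|\le20k^2$ for all $(u,v),(u',v')\in\Sigma$.*
2. *We have $\mathbb ED=1$, $|D|\le k^{60d}$, and $\mathbb E[Dg^2]\ge0$ for all $g\in\mathcal J_d(\Sigma^K)$.*
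3. *If $(u_p,v_p)$ denotes the $p$th coordinate of $\Sigma^K$, then for all $p,p'$,*
$$
\mathbb E\big[D\,(\langle u_p,v_{p'}\rangle-\delta_{pp'})^2\big]\le81k^4e^{-k/32}.
$$

*Proof.* *Vectors from one flow.* Let $\mathcal B=\mathcal E\sqcup\mathcal V$, so that $|\mathcal B|=3k$. Given a flow $x\in\mathcal X$, define $y_a\in\mathbb Z^{\mathcal B}$ for $a\in\mathcal V$, and $z_b\in\mathbb Z^{\mathcal V}$ for $b\in\mathcal B$, by
$$
y_a(b)=z_b(a)=\partial_{ab}x_b\quad(b\in\mathcal E),\qquad y_a(a)=-w_a(x).
$$
All other entries are zero. The entries of $y_a$ sum to $-\delta_{ao}$, and those of $z_b$ sum to zero. With $E_{ab}$ a matrix unit of size $\mathcal V\times\mathcal B$, put
$$
u_{ab}(x)=E_{ab}+\mathbf 1y_a^T,\qquad v_{ab}(x)=E_{ab}-z_b\mathbf 1^T .
$$
Row $o$ of $u_{ab}(x)$ sums to zero. So all these matrices, for all flows, lie in one hyperplane. Since $z_{b'}$ sums to zero,
$$
\langle u_{ab}(x),v_{a'b'}(x)\rangle=\delta_{aa'}\delta_{bb'}+y_a(b')-z_{b'}(a)=\delta_{aa'}\delta_{bb'}-\delta_{ab'}\,w_a(x).\tag{3.5}
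$$
The first equality also holds when $u_{ab}$ and $v_{a'b'}$ come from different flows.

*Repairing the defects.* Take $L=k^3$ flows $x^1,\dots,x^L$, and place their vectors in mutually orthogonal spaces. Put
$$
\pi_a=\Lambda(\mathbf 1_{w_a\ne0}),\qquad h_a=\big\lfloor L\big(\pi_a+\tfrac1{8k}\big)\big\rfloor .
$$
Then $\sum_ah_a\le7L/8$. For each vertex $a$, add $h_a$ further orthonormal coordinate vectors, orthogonal to everything so far.

If $x^\lambda$ is the $j$th flow with a defect at $a$, and $j\le h_a$, let $\eta_a^\lambda$ be the $j$th of these vectors. Otherwise let $\eta_a^\lambda=0$. For $b\in\mathcal E$ let $\eta_b^\lambda=0$. For each of the $K$ triples $p=(\lambda,a,b)\in[L]\times\mathcal V\times\mathcal B$, define
$$
u_p=u_{ab}(x^\lambda)+w_a(x^\lambda)\,\eta_a^\lambda,\qquad v_p=v_{ab}(x^\lambda)+\eta_b^\lambda .
$$
The added terms cancel the last term of (3.5). Hence, for $p=(\lambda,a,b)$ and every $p'$, we have
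$$
\langle u_p,v_{p'}\rangle=\delta_{pp'}\quad\text{unless more than $h_a$ of the flows have a defect at $a$.}\tag{3.6}
$$
In that exceptional case the error is at most $|w_a(x^\lambda)|\le8k^2+1$.

Let $\Sigma$ consist of all pairs $(u_p,v_p)$ that occur. Such a pair is determined by $p$, five arc values and two indices $j$. Thus $|\Sigma|=O(k^{21})$. The vectors $u_p$ lie in a fixed space of dimension at most $K-L+7L/8<K$. Each inner product has absolute value at most $1+2(8k^2+1)+2k^2\le20k^2$. This proves property 1.

*The function $D$.* The pair $(u_p,v_p)$ depends on at most eight arcs in each of the $L$ flows. Let $T$ be a set of at most $2d$ triples. By Corollary 3.3, the product functional $\Lambda^{\otimes L}$ induces a probability law on $\Sigma^T$, under which the relevant parts of the $L$ flows are independent. These laws have consistent marginals.

Let $\rho_T$ be the density of this law with respect to the uniform measure, and put
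$$
D=\sum_{|T|\le2d}\rho_T^{=T}.
$$
Consistency and Lemma 3.1 give $\mathbb E[D\mid (u_p,v_p)_{p\in T}]=\rho_T$ for $|T|\le2d$. In particular $\mathbb ED=1$. Moreover,
$$
|D|\le\sum_{j\le2d}\binom Kj(2|\Sigma|)^j\le k^{60d}.
$$

A function $g\in\mathcal J_d(\Sigma^K)$ pulls back to a function $\tilde g\in\mathcal J_{d_0}(\mathcal X)^{\otimes L}$. A tensor product of positive semidefinite forms is positive semidefinite. So $\mathbb E[Dg^2]=\Lambda^{\otimes L}(\tilde g^2)\ge0$, which proves property 2.

Under $\Lambda^{\otimes L}$, the number of flows with a defect at $a$ is binomial with parameters $L$ and $\pi_a$. By Hoeffding's inequality it exceeds $h_a$ with probability at most $\exp(-2L/(8k)^2)=e^{-k/32}$. Property 3 now follows from (3.6). ∎

## 4 From sums of squares to semidefinite programs

Arrange $Kq$ variables with values in a finite set $\Sigma$ into $K$ classes of size $q$. A *selection* $S$ chooses one variable from each class. For $x\in\Sigma^{K\times q}$, let $x_S\in\Sigma^K$ be the selected values.

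**Theorem 4.1.** *Let $f:\Sigma^K\to[0,1]$ and $D:\Sigma^K\to[-1,1]$ satisfy $\mathbb E[Dg^2]\ge0$ for all $g\in\mathcal J_d$, and $\mathbb E[Df]=-\gamma<0$. Suppose that*
$$
f(x_S)=\operatorname{tr}\big(P_S\,Q(x)\big)\qquad\text{for all }S\text{ and }x,
$$
*where $P_S$ and $Q(x)$ are positive semidefinite $N\times N$ matrices. Put $H=\lceil\log_2(4N/\gamma)\rceil$. Then*
$$
\Big(\frac{q}{128KH^2}\Big)^{d+1}\le8\cdot4^H .
$$

For a matrix-valued function $B$ we write $\|B\|^2=\mathbb E\|B(x)\|_F^2$. For a positive semidefinite function $Q$ we call $\mathbb E\operatorname{tr}Q$ its *mass*. The proof repeats the following step.

**Lemma 4.2.** *Let $N\le2^H$, where $H\ge1$. Let $Q$ be a positive semidefinite $N\times N$ function on $\Sigma^{K\times q}$ with $\operatorname{tr}Q(x)\le1$ and mass $\mu>2^{-H}$. Put $\tau=1/(64KH^2)$. Then there is a set $A$ of at most $q/(2H)$ variables such that*
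$$
\mathbb E_AQ=BB^T+Q^+,
$$
*where $Q^+$ is positive semidefinite of mass at most $\mu/2$, and*
$$
\sum_T\binom{|T|}{d+1}\|B^{=T}\|^2\le4\tau^{-(d+1)}\mu. \tag{4.1}
$$

*Proof.* Let $\Phi(Q)=\mathbb E\operatorname{tr}(Q\ln Q)$. The eigenvalues of $Q$ lie in $[0,1]$, so Jensen's inequality gives
$$
0\ge\Phi(Q)\ge\mu\ln(\mu/N)\ge-2H\mu .
$$
The same bounds hold after averaging over any set of variables.

For $a,b\ge0$ we have $a\ln(a/b)-a+b\ge(\sqrt a-\sqrt b)^2$. Apply this to each pair of eigenvalues of $Q(x)$ and $\mathbb E_iQ(x)$, weighted by the squared inner product of the corresponding unit eigenvectors. Summing and averaging gives
$$
\Phi(Q)-\Phi(\mathbb E_iQ)\ge\big\|\sqrt Q-\sqrt{\mathbb E_iQ}\big\|^2\ge\big\|\sqrt Q-\mathbb E_i\sqrt Q\big\|^2 .
$$
The last inequality holds because $\sqrt{\mathbb E_iQ}$ does not depend on variable $i$.

As long as the right side exceeds $8H^2\mu/q$ for some $i$, replace $Q$ by $\mathbb E_iQ$. This stops after at most $q/(4H)$ steps. We obtain a set $A'$ such that $W=(\mathbb E_{A'}Q)^{1/2}$ satisfies
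$$
\sum_T|T|\,\|W^{=T}\|^2=\sum_i\|W-\mathbb E_iW\|^2\le8KH^2\mu .
$$

Form $A''$ by including each variable independently with probability $\tau$, and put $B=\mathbb E_{A''}W$. Each component $W^{=T}$ survives in $B$ with probability $(1-\tau)^{|T|}$. Over the choice of $A''$:

- the mean of $\|W-B\|^2$ is at most $8\tau KH^2\mu=\mu/8$;
- the mean of $|A''|$ is $q/(64H^2)$;
- the mean of the left side of (4.1) is at most $\tau^{-(d+1)}\mu$, because $\binom{t}{d+1}\tau^{d+1}(1-\tau)^t\le1$ for all $t$.

Some choice of $A''$ makes all three quantities at most four times these bounds. Take $A=A'\cup A''$ and $Q^+=\mathbb E_{A''}[(W-B)(W-B)^T]$. ∎

*Proof of Theorem 4.1.* We first rescale, as in [2]. After removing the common kernel of the matrices $Q(x)$, choose a matrix of largest determinant in their convex hull. A congruence makes this matrix the identity. Optimality then gives $\operatorname{tr}Q(x)\le N$, and $f\le1$ gives $\operatorname{tr}P_S\le1$.

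Put $Q_0=Q/N$, and for any matrix-valued function $F$ put
$$
\Psi_S(F)=\mathbb E\big[D(x_S)\operatorname{tr}(P_SF(x))\big].
$$
For every $S$ we have $\Psi_S(Q_0)=-\gamma/N\le-4\cdot2^{-H}$.

Apply Lemma 4.2 repeatedly, writing $\mathbb E_{A_j}Q_j=B_jB_j^T+Q_{j+1}$. The bound $\operatorname{tr}Q_j(x)\le1$ persists, and the mass $\mu_j$ of $Q_j$ is at most $2^{-j}$. After at most $H$ rounds the remaining mass is at most $2^{-H}$, and we stop.

The sets $A_j$ contain at most $q/2$ variables in total. Choose $S$ uniformly among the selections that avoid all of them. Then $\Psi_S(\mathbb E_{A_j}Q_j)=\Psi_S(Q_j)$ for each $j$, and hence
$$
\sum_j\Psi_S(B_jB_j^T)\le-3\cdot2^{-H}.\tag{4.2}
$$

Write $B_j=B_j'+B_j''$, where $B_j'$ collects the components with $|T\cap S|\le d$. Once the unselected variables are fixed, the entries of $P_S^{1/2}B_j'$ lie in $\mathcal J_d$. So $\Psi_S(B_j'B_j'^T)\ge0$. Since $|D|\le1$ and $P_S\preceq I$, it follows that
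$$
\Psi_S(B_jB_j^T)\ge-\|B_j''\|\big(\|B_j\|+\|B_j'\|\big)\ge-2\sqrt{\mu_j}\,\|B_j''\| .
$$

Any given set of $d+1$ variables lies in $S$ with probability at most $(2/q)^{d+1}$. By (4.1),
$$
\mathbb E_S\|B_j''\|^2\le\theta\mu_j,\qquad\text{where }\theta=4\,(128KH^2/q)^{d+1}.
$$
Averaging (4.2) over $S$ and using $\sum_j\mu_j\le2$, we get $4\sqrt\theta\ge3\cdot2^{-H}$. This implies the theorem. ∎

## 5 Stable completion by a small pattern-independent relaxation is not possible

Theorem 3.4 supplies one false identity block. A staircase must also contain sampled entries in all other rows and columns, and these must not reveal the unselected variables. The next lemma provides zero blocks for this purpose.

**Lemma 5.1.** *Let $b\ge1$ and $r\ge5b$. There are vectors $\alpha_{a,t},\beta_{a,t}\in\mathbb Z^{b+1}$, for $a\in[r]$ and $t\in[b]$, with the following properties.*

1. *All inner products of an $\alpha$ with a $\beta$ lie in $\{0,\pm1\}$.*
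2. *If $a'\in\{a,a+1\}$, then $\langle\alpha_{a,t},\beta_{a',t'}\rangle=\delta_{tt'}$.*
3. *Each $\alpha_{a,t}$ is orthogonal to all of $\beta_{a',1},\dots,\beta_{a',b}$ for some $a'$. The same holds with $\alpha$ and $\beta$ interchanged.*

*Proof.* Use the basis $\mathbf e_0,\dots,\mathbf e_b$. Put $\alpha_{a,t}=\beta_{a,t}=\mathbf e_t$, except for the following five values of $a$.

| $a$ | $5t-4$ | $5t-3$ | $5t-2$ | $5t-1$ | $5t$ |
|---|---|---|---|---|---|
| $\alpha_{a,t}$ | $\mathbf e_t+\mathbf e_0$ | $\mathbf e_0$ | $\mathbf e_t+\mathbf e_0$ | $\mathbf e_t$ | $\mathbf e_t$ |
| $\beta_{a,t}$ | $\mathbf e_t$ | $\mathbf e_0$ | $\mathbf e_0$ | $\mathbf e_t$ | $\mathbf e_t-\mathbf e_0$ |

Properties 1 and 2 are read from the table. For the $\alpha$-vectors $\mathbf e_t$, $\mathbf e_t+\mathbf e_0$ and $\mathbf e_0$, property 3 holds with $a'=5t-3$, $5t$ and $1$, respectively. For the $\beta$-vectors $\mathbf e_t$, $\mathbf e_t-\mathbf e_0$ and $\mathbf e_0$, it holds with $a'=5t-3$, $5t-4$ and $5$. ∎

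We can now prove the main theorem.

**Theorem 5.2.** *There are absolute constants $c>0$ and $r_0$ such that the following holds. Let $r_0\le r\le n^{1/10}$, let $\varphi$ be a penalty, and let $\mathcal K$ be a semidefinite relaxation of size $N\le n^{r^c}$. Then there are a matrix $Z$, a staircase $\hat E$ and a point $X\in\mathcal K$ such that:*

1. *Up to a permutation, $Z$ is the direct sum of $r$ equal square all-ones blocks and a zero block of order at most $n^{7/10}$.*
2. *The staircase has $2r-1$ corners, and $Z$ equals $I_r$ on each of them. In particular, $Z$ is the only completion of rank at most $r$.*
3. *We have*
$$
\operatorname{mis}(X)\le e^{-r^c},\qquad \widehat\varphi(X)\le\varphi(Z/2),\qquad \|\widehat M(X)-Z\|_F\ge0.99\,\|Z\|_F .
$$

*Proof.* Take $c=1/2500$ and $\delta=e^{-r^c}$. All estimates below hold once $r_0$ is large. Let $k$ be the largest power of two that is at most $r^{1/100}$, and take $K,d,\Sigma,D$ from Theorem 3.4. Then
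$$
r\ge2K^2,\qquad 20k^2\le r,\qquad k\le n^{1/1000},\qquad d\ge r^{1/2000}/40 .
$$
Put $q=\lfloor n^{1/2}\rfloor$, $b=\lceil r/K\rceil$ and $n_0=\lfloor(n-r^2q)/r\rfloor$. Fix an injection $i\mapsto(t(i),p(i))$ from $[r]$ to $[b]\times[K]$, and take the vectors of Lemma 5.1.

Rows and columns have the same index set. It consists of:

- *active* indices $(a,i,j)\in[r]\times[r]\times[q]$;
- $r$ classes of $n_0$ *bulk* indices each;
- fewer than $r$ *idle* indices.

*Matrices that the relaxation must contain.* Let $x\in\Sigma^{K\times q}$, with entries $x_{p,j}=(u_{p,j},v_{p,j})$. Define $M(x)$ as follows.

- In active row $(a,i,j)$ and active column $(a',i',j')$, the entry is
$$
\langle\alpha_{a,t(i)},\beta_{a',t(i')}\rangle\,\langle u_{p(i),j},v_{p(i'),j'}\rangle .
$$
- Between any bulk index and an active index $(a,i,j)$, in either order, the entry is $\delta_{ai}$.
- All other entries are zero.

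The active block has rank at most $(b+1)(K-1)$, and the two blocks between bulk and active indices have rank one each. Hence
$$
\operatorname{rank}M(x)\le(r/K+2)(K-1)+2=r-r/K+2K\le r .
$$
The entries are integers of absolute value at most $20k^2\le r$. So $M(x)\in\mathcal M_{n,r}$. Its operator norm satisfies
$$
\|M(x)\|_{\rm op}\le r^3q+2\sqrt{nrq}\le3n^{4/5}\le n_0/2. \tag{5.1}
$$

*The completion problems.* Let $S$ be a selection, choosing $S_p\in[q]$ in class $p$. Put
$$
I_a=J_a=\{(a,i,S_{p(i)}):i\in[r]\}.
$$
Define $Y\in\mathbb R^{n\times r}$ by giving it the row $\mathbf e_i^T$ at each index $(a,i,S_{p(i)})$ and at each bulk index of class $i$. All its other rows are zero. Put $Z_S=YY^T$.

This matrix satisfies statement 1, and its $r$ nonzero singular values all equal $n_0+r$. Thus $\varphi_0=\varphi(Z_S/2)$ does not depend on $S$. By (5.1), $\varphi(M(x))\le\varphi_0$ for every $x$.

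The staircase $\hat E_S$ has the corners $I_a\times J_a$ for $a\le r$ and $I_a\times J_{a+1}$ for $a<r$. On each of them $Z_S$ equals $I_r$, which gives statement 2. The remaining rows are sampled as follows.

- A bulk row of class $a$ is sampled on $J_a$.
- An active row $(a,i,j)$ outside the corners is sampled on a set $J_{a'}$ such that $\alpha_{a,t(i)}$ is orthogonal to all $\beta_{a',t'}$.
- An idle row is sampled on $J_1$.

The remaining columns are treated in the same way, with $\alpha$ and $\beta$ interchanged.

For every $x$, the matrices $M(x)$ and $Z_S$ agree on all sampled entries outside the corners. Let $\operatorname{mis}_S$ be the misfit of this instance. By Lemma 5.1(2), $\operatorname{mis}_S(X_{M(x)})=F(x_S)$, where $F:\Sigma^K\to\mathbb R$ is given by
$$
F=(2r-1)\sum_{i,i':\ t(i)=t(i')}\big(\langle u_{p(i)},v_{p(i')}\rangle-\delta_{p(i)p(i')}\big)^2 .
$$
We have $F\le8r^5\le n$. By Theorem 3.4(3),
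$$
\mathbb E[DF]\le162\,r^3k^4e^{-k/32}\le\delta/2. \tag{5.2}
$$

*The factorization.* Let $\mathcal K'$ be the set of $X\in\mathcal K$ such that $\widehat\varphi(X)\le\varphi_0$ and $\widehat M(X)$ vanishes on the block of bulk rows and bulk columns. This set contains every $X_{M(x)}$. Each $X\in\mathcal K'$ satisfies
$$
\|\widehat M(X)-Z_S\|_F\ge\sqrt r\,n_0\ge0.99\,\|Z_S\|_F .
$$
It therefore suffices to find $S$ and $X\in\mathcal K'$ with $\operatorname{mis}_S(X)\le\delta$.

Suppose there are none. Then every affine function $\operatorname{mis}_S-\delta$ is positive on $\mathcal K'$. We use the standard duality argument of [12]. With one slack variable, $\mathcal K'$ is an affine slice of the positive semidefinite cone of order $N+1$. After restriction to the range of a point of largest rank, this slice contains a positive definite matrix. Strong duality then writes each $\operatorname{mis}_S-\delta$, on the slice, as a nonnegative constant plus the inner product with a positive semidefinite matrix.

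Evaluating at the points $X_{M(x)}$ gives positive semidefinite matrices $P_S,Q(x)$ of order $N+2$ with
$$
f(x_S)=\operatorname{tr}\big(P_SQ(x)\big),\qquad f=(F-\delta)/n .
$$
In particular $0\le f\le1$.

Apply Theorem 4.1 to $f$ and $k^{-60d}D$. By (5.2), $\gamma\ge\delta/(2nk^{60d})$. Since $k^{60d}\le n^{0.06d}$ and $r^c=o(d)$, we obtain
$$
2^H\le\frac{16\,(N+2)\,n\,k^{60d}}{\delta}\le n^{d/10}.
$$
Hence $H\le k\log_2n$, and so $q/(128KH^2)\ge n^{1/3}$. Theorem 4.1 now gives $n^{(d+1)/3}\le8n^{d/5}$, which is false. ∎

The theorem also controls the minimizers of (1.1).

**Corollary 5.3.** *In Theorem 5.2, let $\varphi$ be a unitarily invariant norm, and assume that $\widehat\varphi(X)\ge\varphi(\widehat M(X))$ on $\mathcal K$. On the instance given by the theorem, every minimizer $X^*$ of (1.1) with $\delta\ge e^{-r^c}$ satisfies*
$$
\varphi\big(\widehat M(X^*)-Z\big)\ge\tfrac12\varphi(Z).
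$$

*Proof.* The point given by the theorem is feasible, so $\varphi(\widehat M(X^*))\le\widehat\varphi(X^*)\le\varphi(Z)/2$. Now apply the triangle inequality. ∎

These instances are well conditioned. Repeated Schur complements express each missing entry as a product of a sampled row segment, at most $2r-1$ corners or inverses of corners, and a sampled column segment. The segments have norm at most one and the corners are identities. So noise of Euclidean norm $\epsilon\le1/r$ in the data changes each computed entry by $O(r\epsilon)$. Proposition 2.1 also applies, with $\kappa=1$ and $l=2r-1$, and gives entrywise error $O(r^6\sqrt{\operatorname{mis}(X)})$ from a relaxation of size $O(n^2r)$.

## 6 Conclusion

For rank $r=\lfloor n^{1/10}\rfloor$, staircases with identity corners are completed stably by Schur complements. They are also completed stably by polynomial-size semidefinite programs that are built from the bicliques. A relaxation chosen independently of the pattern needs size $\exp(n^{\Omega(1)})$ for the same task, whatever monotone spectral penalty it uses.

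We have not optimized the constant $c$. We do not know whether the exponent $r^c$ can be replaced by a linear function of $r$ throughout the range of Theorem 5.2, or whether the theorem remains true with misfit exactly zero.

## References

[1] D. Bertsimas, R. Cory-Wright and J. Pauphilet. A new perspective on low-rank optimization. *Math. Program.* 202, 2023.

[2] J. Briët, D. Dadush and S. Pokutta. On the existence of 0/1 polytopes with high semidefinite extension complexity. *Math. Program.* 153, 2015.

[3] E. J. Candès and B. Recht. Exact matrix completion via convex optimization. *Found. Comput. Math.* 9, 2009.

[4] R. Cory-Wright and J. Pauphilet. Compact lifted relaxations for low-rank optimization. arXiv:2603.20228, 2026.

[5] A. Cosse. Infinite families of graphs and stable completion of arbitrary matrices, Part I. arXiv:2512.24468.

[6] A. Cosse and L. Demanet. Stable rank one matrix completion is solved by two rounds of semidefinite programming relaxation. arXiv:1801.00368, 2018.

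[7] B. Efron and C. Stein. The jackknife estimate of variance. *Ann. Statist.* 9, 1981.

[8] N. Galesi, J. A. Grochow, T. Pitassi and A. She. On the algebraic proof complexity of Tensor Isomorphism. arXiv:2305.19320, 2023.

[9] M. Garlík, S. Gryaznov, H. Ren and I. Tzameret. The weak rank principle: lower bounds and applications. arXiv:2608.08760, 2026.

[10] M. Göös, R. Jain and T. Watson. Extension complexity of independent set polytopes. *SIAM J. Comput.* 47, 2018.

[11] M. Göös and T. Pitassi. Communication lower bounds via critical block sensitivity. *SIAM J. Comput.* 47, 2018.

[12] J. Gouveia, P. A. Parrilo and R. R. Thomas. Lifts of convex sets and cone factorizations. *Math. Oper. Res.* 38, 2013.

[13] D. Grigoriev. Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity. *Theoret. Comput. Sci.* 259, 2001.

[14] S. Huang and H. Wolkowicz. Low-rank matrix completion using nuclear norm minimization and facial reduction. *J. Global Optim.* 72, 2018.

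[15] P. K. Kothari and A. D. Lin. Exponential lower bounds on semidefinite programming relaxations for CSPs. arXiv:2612.02300, 2026.

[16] D. Kunisky and X. Yu. The sum-of-squares complexity of linear-algebraic principles. arXiv:2611.05250, 2026.

[17] J. R. Lee, P. Raghavendra and D. Steurer. Lower bounds on the size of semidefinite programming relaxations. *Proc. STOC*, 2015.

[18] N. Nisan and M. Szegedy. On the degree of Boolean functions as real polynomials. *Comput. Complexity* 4, 1994.

[19] OpenAI. Exponential PSD rank of positively shifted matching matrices. Preprint, github.com/openai/math, 2026.

[20] Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence. arXiv:2612.35578, 2026.

[21] L. G. Valiant. A scheme for fast parallel communication. *SIAM J. Comput.* 11, 1982.

[22] F. Wang. Uniqueness of low rank matrix completion and Schur complement. arXiv:2206.15018, 2022.
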